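# The Price of a Nonconvex Regularizer in Heavy-Tailed Stochastic Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth nonconvex-strongly-concave min-max problems with a convex dual regularizer, a possibly nonconvex primal regularizer $r$, and gradient noise with a finite $p$-th moment, $p\in(1,2]$. For large condition number $\kappa$ and small $\epsilon$, we determine the dimension-free complexity of finding an $\epsilon$-stationary point of the primal objective as a function of the weak convexity modulus of $r$, up to factors depending only on $p$. The coefficient of $\epsilon^{-\frac{3p-2}{p-1}}$ grows from $\kappa^{\frac{p}{2p-2}}$ for convex $r$ to $\kappa^{\frac{2p-1}{p-1}}$ for general closed $r$. Under bounded variance, it grows from $\kappa$ to $\kappa^3$. Smooth minimization has no such gap.

The lower bounds apply to all randomized algorithms, even those that know $r$. They hold for each fixed separable penalty with modulus between $0$ and a small multiple of $\kappa L$, where $L$ is the smoothness constant, from a suitable starting point. They also hold for the unit sphere when the initial gap is at most a small multiple of $\kappa L$. The matching methods use no clipping, and for general $r$ a single-loop, one-sample method attains the stochastic term. Without strong concavity, a fixed Lipschitz regularizer can make approaching a Fréchet stationary point exponentially hard in the dimension.

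## 1 Introduction

We consider the regularized min-max problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ f(x,y)-h(y)+r(x).\tag{1.1}$$

Here $f$ is $L$-smooth and accessed through stochastic gradients, while $h$ and $r$ are known and $h$ is convex. In the nonconvex-strongly-concave (NC-SC) setting, $f(x,\cdot)$ is $\mu$-strongly concave and $\kappa=L/\mu$. In the nonconvex-concave (NC-C) setting it is only concave. The noise has $p$-th moment at most $\sigma^p$, and we write $q=p/(p-1)$.

Zhu, Xu and Ji [1] solved the NC-SC problem for convex $r$ without gradient clipping. Their best bound is $\widetilde O(\kappa^{\frac{2p-1}{p-1}}\epsilon^{-\frac{3p-2}{p-1}})$, while their lower bound carries only $\kappa^{1/3}$. They left open whether the upper bound is loose in $\kappa$, and whether a single-loop method can attain it without mini-batches.

Many common regularizers are nonconvex, including MCP, SCAD, and norm or rank constraints. In smooth minimization, they do not increase the number of gradients needed. It is natural to expect the same for (1.1). This leads to two questions.

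> *Q1: What is the optimal dependence on $\kappa$ for (1.1) under heavy-tailed noise, and does it depend on the regularizer?*

> *Q2: Can it be attained without clipping when $r$ is nonconvex?*

### 1.1 Contributions

Suppose that $r+\frac\rho2\|\cdot\|^2$ is convex, where $\rho=\infty$ stands for an arbitrary closed $r$. Let $\Delta$ bound the initial error, and define

$$\bar\rho=\min\{L+\rho,\ \kappa L\},\qquad 
\mathsf N(\rho)=\frac{\bar\rho\Delta}{\epsilon^2}\left[\sqrt\kappa+\Big(\sqrt{\frac{\bar\rho}{\mu}}\,\frac\sigma\epsilon\Big)^{q}\right].\tag{1.2}$$

*In the NC-SC setting:*

- **For large $\kappa$ and small $\epsilon$, the optimal complexity is $\Theta(\mathsf N(\rho))$ for every $\rho\in[0,\infty]$** (Corollary 4.5). There are no logarithmic gaps. The exponent $\frac{2p-1}{p-1}$ of [1] is therefore loose for convex regularizers and exactly right for general ones. With exact gradients, the coefficient of $\epsilon^{-2}$ grows from $\sqrt\kappa$ to $\kappa^{3/2}$.
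- **Standard regularizers are already worst cases** (Theorem 3.1). For small $\epsilon$, the lower bound holds for every separable penalty of modulus $\rho\in[0,c_0\kappa L]$. The bound $\mathsf N(\infty)$ holds for the constraint $\|x\|=1$ when $\Delta\le c_1\kappa L$. Here $c_0,c_1$ are absolute constants. In contrast, $O(\mathsf N(0))$ calls suffice for $\|x\|\le1$.
- **A single-loop method with one sample per step attains the stochastic term of $\mathsf N(\infty)$** for every closed $r$ and small $\epsilon$ (Theorem 4.3(b)). This answers the second question of [1].

*In the NC-C setting,* let $r$ be the distance to the unit sphere. Approaching an approximate Fréchet stationary point then takes exponentially many calls, even with exact gradients (Theorem 3.2).

| Result | Regularizer $r$ | Noise | Upper bound | Lower bound |
|---|---|---|---|---|
| [2] | none | $p=2$ | $\kappa^3$ | |
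| [3] | convex | $p=2$ | $\kappa$ | |
| [4, 5, 6] | none | $p=2$ | | $\kappa$ |
| [1] | convex | $p\le2$ | $\kappa^{1+q}$, up to a logarithm | $\kappa^{1/3}$ |
| This paper | convex | $p\le2$ | $\kappa^{q/2}$ | $\kappa^{q/2}$ |
| This paper | closed | $p\le2$ | $\kappa^{1+q}$ | $\kappa^{1+q}$ |

**Table 1.** Dependence on $\kappa$ of the leading stochastic term. Stationarity measures and initial conditions vary among the earlier works.

### 1.2 Related Work

**Complexity of NC-SC problems.** Without a primal regularizer, the deterministic lower bound is $\Omega(\sqrt\kappa\,\epsilon^{-2})$ [7, 8]. For $p=2$, the factor $\kappa$ of SAPD+ [3] was recently shown to be necessary [4, 5, 6]. The closest characterization is that of Wu et al. [6], which treats randomized algorithms with $r=h=0$ and $p=2$, up to logarithms. Nonconvex regularizers were studied for stochastic minimization in [9], and for proximal descent-ascent in [10]. We know of no earlier lower bound showing that they increase the complexity of (1.1).

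**Techniques that we build on.** Our hard instance combines the dual paths of [7, 8] with the quadratic lifting of [5]. Radial compression and Bernoulli masking come from [11, 12]. Convex links that are flat near zero appear in [13], and [6] uses the same link function and a similar auxiliary-run argument. The new step is to let a known regularizer turn hidden convex curvature into hidden nonconvexity. The NC-C example is in the spirit of [14].

Our methods use the trust-region steps of [15, 1], the pointwise conjugate of [16], the device of raising pathwise inequalities to the power $p/2$ [17, 1], and a single final refinement as in [6]. Logarithm-free leading rates with exact gradients and convex constraints are obtained in [18].

## 2 Preliminaries

**Notations.** Norms are Euclidean unless marked. The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $p$. We write $\partial$ for the regular (Fréchet) subdifferential and $\iota_S$ for the indicator of $S$. Put

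$$\Phi(x)=\max_y\{f(x,y)-h(y)\},\qquad \Psi=\Phi+r,\qquad \ell=2\kappa L,$$

and let $y^\star(x)$ be the maximizer.

**Assumption 1.**

(a) $f$ is $L$-smooth and $f(x,\cdot)$ is $\mu$-strongly concave. The functions $r,h$ are proper and closed, and $h$ is convex.

(b) Each oracle call uses a fresh sample and returns $g=(g_x,g_y)$ with $\mathbb Eg=\nabla f(x,y)$ and $\mathbb E\|g-\nabla f(x,y)\|^p\le\sigma^p$.

(c) The starting point satisfies $\Psi(x_1)-\inf\Psi\le\Delta$ and $\mu\|y_1-y^\star(x_1)\|^2\le\Delta$.

**Lemma 2.1** ([2, 10]). *Under Assumption 1(a), $y^\star$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^\star(x))$, and $\nabla\Phi$ is $\ell$-Lipschitz.*

**Definition 2.2.** A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla\Phi(x)+\partial r(x))\le\epsilon$. For a class of instances, $\#\mathrm{Grad}(\epsilon)$ is the least $N$ such that some randomized algorithm with $N$ oracle calls outputs such a point with probability at least $2/3$, on every instance and in every dimension. The algorithm knows $r$, $h$ and all parameters. It may query anywhere, and computations with $r$ and $h$ are free.

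By Markov's inequality, our lower bounds also apply to methods that guarantee expected residual at most $\epsilon/3$.

## 3 Lower bounds for regularized min-max problems

### 3.1 NC-SC min-max problems

We say that $\varphi:\mathbb R\to\mathbb R$ has *modulus* $\rho$ if $\rho$ is the smallest real number for which $\varphi(t)+\rho t^2/2$ is convex. The penalties $0$ and $|t|$ have modulus $0$. MCP and SCAD have positive modulus.

**Theorem 3.1.** *There are absolute constants $c_0,c_1,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, and consider the instances that satisfy Assumption 1 with $h=0$ and one of the following regularizers.*

*(a) Let $r(x)=\sum_j\varphi(x_j)$, where $\varphi$ has modulus $\rho\in[0,c_0\kappa L]$. There is $\epsilon_0=\epsilon_0(\varphi,L)>0$ such that $\#\mathrm{Grad}(\epsilon)\gtrsim\mathsf N(\rho)$ whenever $\epsilon\le\epsilon_0$ and $\epsilon^2\le c_1\bar\rho\Delta$. For $\varphi(t)=-\rho t^2/2$ one can take $\epsilon_0=\infty$.*

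*(b) Let $r$ be the indicator of the unit sphere. Then $\#\mathrm{Grad}(\epsilon)\gtrsim\mathsf N(\infty)$ whenever $\epsilon^2\le c_1\kappa L\Delta$ and $\Delta\le c_1\kappa L$.*

The proof is in Appendix A.1. The dimension and the starting point are part of the hard instance. In (b), $L$ is the smoothness constant in the ambient space, and the hard $f$ is affine in $x$.

### 3.2 NC-C min-max problems

With a convex constraint on $x$, the Moreau-envelope guarantee of [1] gives a point close to an approximate stationary point after polynomially many calls. This does not extend to nonconvex $r$.

**Theorem 3.2.** *On $\mathbb R^d$, let $r(x)=|\|x\|-1|$ and let $h$ be the indicator of the ball of radius $2$. For every randomized algorithm making $N$ exact gradient calls, there is an $f$ such that:*

- *$f$ is $O(1)$-smooth, affine in $x$, and concave in $y$ on $\operatorname{dom}h$;*
- *$f(\cdot,y)$ is $2$-Lipschitz for $y\in\operatorname{dom}h$, and $\Psi(0)-\inf\Psi\le1$;*
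- *with probability at least $1-(N+1)e^{-d/288}$, the output is farther than $1/4$ from every $x$ with $\operatorname{dist}(0,\partial\Psi(x))\le1/4$.*

The proof is in Appendix A.2. We make no claim about the weaker notion of Clarke stationarity.

### 3.3 Proof sketch of Theorem 3.1

The curvature of $\Phi$ lies between $-L$ and $2\kappa L$. When $r$ is convex, a proximal step absorbs the large positive curvature. A regularizer with curvature $-\rho$ shifts this range downward, so $\Psi$ can contain a hidden chain whose curvature has size $\rho$ and either sign.

Such a chain has about $\bar\rho\Delta/\epsilon^2$ links. We store it entirely in the dual variable, where a link has gradient only about $\epsilon\sqrt{\mu/\bar\rho}$. Noise conceals this signal for about $(\sqrt{\bar\rho/\mu}\,\sigma/\epsilon)^q$ calls. Without noise, a convex path delays it for about $\sqrt\kappa$ calls. On the sphere the maximizer of $\Phi$ is also stationary, so we use two chains, one for each pole.

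## 4 Optimal clipping-free methods for NC-SC regularized problems

### 4.1 How to take a trust-region step when $r$ is nonconvex?

For convex $r$, the decrease of a trust-region step controls a subgradient at its endpoint [15, 1]. Without convexity this fails on the boundary of the ball. We add a quadratic term, which makes boundary steps rare:

$$x_{t+1}\in\operatorname*{argmin}_{\|x-x_t\|\le\eta}\Big\{\langle m_t,x\rangle+r(x)+\frac{\epsilon}{4\eta}\|x-x_t\|^2\Big\}.\tag{4.1}$$

A minimizer exists because $r$ is closed. On the sphere, (4.1) minimizes a linear function over a cap.

**Lemma 4.1.** *Let Assumption 1 hold, $\eta\le\epsilon/(4\ell)$ and $T\ge80\Delta/(\epsilon\eta)$. Suppose that $\frac1T\sum_{t=1}^T\mathbb E\|m_t-\nabla\Phi(x_t)\|\le\epsilon/80$. For $t$ uniform in $\{1,\dots,T\}$, the point $x_{t+1}$ is $\epsilon$-stationary with probability at least $3/4$.*

### 4.2 An accelerated solver with unmodified gradients

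Let $R$ be proper, closed and $M$-strongly convex with $M\ge19L$. Then $K(x,y)=f(x,y)+R(x)-h(y)$ has a unique saddle point $(x^*,y^*)$, with value $K^*$. Define two nonnegative error measures by

$$\mathcal E(x,y)^2=(M-L)\|x-x^*\|^2+\mu\|y-y^*\|^2,$$
$$\mathcal G(x,y)^2=2\big(\Phi(x)+R(x)-K^*\big)+\mu\|y-y^*\|^2.$$

Strong concavity of $K(x,\cdot)$ and strong convexity of $K(\cdot,y^*)$ give

$$\Phi(x)+R(x)-K^*\ge\tfrac12\mathcal E(x,y^\star(x))^2.\tag{4.2}$$

In particular, $\mathcal E\le\mathcal G$.

> **Algorithm 1 (Solve).** Input: $R$, a point $u_0=v_0=(x_0,y_0)$, and integers $k,b$. Set $a_0=0$. For $s=1,\dots,k$:
> 1. Let $a_s>0$ solve $a_s^2=a_{s-1}^2+a_s$. Set $\tilde u=(\tilde w,\tilde y)=(1-a_s^{-1})u_{s-1}+a_s^{-1}v_{s-1}$.
> 2. Average $b$ calls at $(\tilde w,\tilde y)$ to get $g_x$. Set $x_s=\operatorname{argmin}_x\{\langle g_x,x\rangle+R(x)\}$.
> 3. Average $b$ calls at $(x_s,\tilde y)$ to get $g_y$. Set $y_s=\operatorname{prox}_{h/(2L)}(\tilde y+g_y/(2L))$.
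> 4. Set $w_s=(\tilde w+x_s)/2$, $u_s=(w_s,y_s)$ and $v_s=v_{s-1}+a_s(u_s-\tilde u)$.
>
> Return $\bar x=a_k^{-2}\sum_sa_sx_s$ and $\bar y=y_k$.

**Lemma 4.2.** *Let Assumption 1(a,b) hold. For every tolerance $\nu>0$ there are $k,b$, independent of $R$ and $u_0$, such that*

$$\mathbb E\,\mathcal G(\bar x,\bar y)\le\tfrac14\mathcal E(x_0,y_0)+\nu,\qquad 2kb\lesssim\sqrt\kappa+\Big(\frac{\sigma}{\sqrt\mu\,\nu}\Big)^q.$$

### 4.3 Three methods and their complexity

Let $c>0$ be a small absolute constant and $B=1+\lceil(\sigma/(c\epsilon))^q\rceil$. The first two methods accept any closed $r$. Both output $x_{t+1}$ for a uniform $t\le T$.

> **Algorithm 2 (nested).** Set $\eta=c\epsilon/\ell$, $\nu=c\epsilon\sqrt\mu/L$, $T=\lceil\ell\Delta/(c\epsilon)^2\rceil$ and $\bar y_0=y_1$. At step $t$:
> 1. Run Solve with $R=\iota_{\{x_t\}}$ and tolerance $\nu$ from $(x_t,\bar y_{t-1})$ to get $\bar y_t$.
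> 2. Let $m_t$ average $B$ samples of $g_x$ at $(x_t,\bar y_t)$, and apply (4.1).

> **Algorithm 3 (single loop).** Set $\gamma=\min\{\frac1{2\kappa},(\frac{c\epsilon}{\kappa\sigma})^q\}$, $\eta=c\gamma\epsilon/\ell$ and $T=\lceil\ell\Delta/(\gamma c^2\epsilon^2)\rceil$. At step $t$:
> 1. Make one call at $(x_t,y_t)$. Set $m_t=(1-\gamma)m_{t-1}+\gamma g_x$, with $m_1=g_x$.
> 2. Set $y_{t+1}=\operatorname{prox}_{\gamma h/\mu}(y_t+\gamma g_y/\mu)$, and apply (4.1).

**Theorem 4.3.** *Let Assumption 1 hold and $\epsilon^2\le\kappa L\Delta$.*

*(a) Algorithm 2 outputs an $\epsilon$-stationary point with probability at least $2/3$ using $\lesssim\mathsf N(\infty)$ calls.*

*(b) If also $\sigma\epsilon\le\kappa L\Delta$, Algorithm 3 does so using $\lesssim\frac{\kappa L\Delta}{\epsilon^2}\big[\kappa+(\frac{\kappa\sigma}{\epsilon})^q\big]$ calls.*

The third method exploits weak convexity by taking normalized steps on a Moreau envelope.

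> **Algorithm 4.** Set $\lambda=20(L+\rho)$, $R_z=r+\frac\lambda2\|\cdot-z\|^2$, $\eta=c\epsilon/\lambda$, $\nu=c\epsilon/\sqrt\lambda$ and $T=\lceil\lambda\Delta/(c\epsilon)^2\rceil$. Start from $z_1=x_1$ and $(\bar x_0,\bar y_0)=(x_1,y_1)$.
> 1. For $t\le T$, run Solve with $R_{z_t}$ and tolerance $\nu$ from $(\bar x_{t-1},\bar y_{t-1})$ to get $(\bar x_t,\bar y_t)$. Set $z_{t+1}=z_t+\eta\frac{\bar x_t-z_t}{\|\bar x_t-z_t\|}$, with $0/0=0$.
> 2. Draw $t$ uniformly and put $z=z_t$. From $(\bar x_t,\bar y_t)$, run Solve successively with $R_z$ and tolerances $2^{-j}\nu$, for $j=1,\dots,1+\lceil\frac12\log_2(\kappa L/\bar\rho)\rceil$. Call the result $(\bar x,\bar y)$.
> 3. Let $m$ average $B$ samples of $g_x$ at $(\bar x,\bar y)$. Output $\hat x=\operatorname{argmin}_x\{\langle m,x\rangle+R_z(x)+\ell\|x-\bar x\|^2\}$.

**Theorem 4.4.** *Let Assumption 1 hold. Suppose that $r$ is $\rho$-weakly convex, $L+\rho\le\kappa L$ and $\epsilon^2\le\bar\rho\Delta$. Then Algorithm 4 achieves $\mathbb E\operatorname{dist}(0,\partial\Psi(\hat x))\le\epsilon/3$, and its number of calls is*

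$$\lesssim\ \mathsf N(\rho)+\sqrt\kappa\log\frac{2\kappa L}{\bar\rho}+\Big(\frac{\kappa\sigma}\epsilon\Big)^q.$$

**Corollary 4.5.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge\kappa_0$, $\rho\in[0,\infty]$ and $\bar\rho\Delta/\epsilon^2\ge C(\kappa L/\bar\rho)^{q/2}$. Over the instances that satisfy Assumption 1 with $\rho$-weakly convex $r$,*

$$\#\mathrm{Grad}(\epsilon)\asymp\mathsf N(\rho).$$

The proofs are in Appendix B.

### 4.4 Proof sketches of Theorems 4.3 and 4.4

Every outer step has bounded length, so the solution of the inner problem moves by a bounded amount however large the noise is. One constant-factor contraction per step therefore suffices to track it, and no logarithm appears. Algorithm 3 spreads this contraction over about $1/\gamma$ shorter steps. Solve is accelerated because it is Nesterov's method applied to the jointly convex function $\sup_x\{L\|x-w\|^2-K(x,y)\}$ of $(w,y)$.

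## 5 Conclusion and Future work

The optimal dependence on $\kappa$ in (1.1) is governed by the nonconvexity of the regularizer. Nonconvexity is free up to $\rho\asymp L$, has a polynomial price between $L$ and $\kappa L$, and costs nothing further beyond $\kappa L$.

Our lower bounds need high dimension and concern stationarity of $\Psi$. Our methods need the problem parameters, and (4.1) can be computationally hard for a general $r$. The single-loop method is not optimal when the deterministic term dominates. The price of nonconvexity under mean-squared smoothness, and for weakly convex $r$ in the NC-C setting, is not determined here.

## A Missing proofs in Section 3

Notation introduced in an appendix is local to it. The constants $C_0,\dots,C_4$ are absolute.

### A.1 Proof of Theorem 3.1

**One link.** Fix integers $n,T\ge1$. For $\theta\in[0,1/100]$, let $\psi_\theta$ be the even convex function with $\psi_\theta(0)=0$ and $\psi_\theta'(t)=\min\{(t-\theta)_+,2\}$ for $t\ge0$. For $\alpha,w\in\mathbb R$ and $u\in\mathbb R^n$, put $\xi=\sqrt n\,u$ and

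$$S_\theta(\alpha,u,w)=\psi_\theta(\alpha-\xi_1)+n\sum_{j<n}\psi_\theta(\xi_j-\xi_{j+1})+\psi_\theta(\xi_n+w).$$

**Lemma A.1.** *There are numbers $1/6\le B\le A\le1$, depending only on $n$, with the following property. If $|\alpha|,|w|\le1$ and $u$ minimizes $S_0(\alpha,\cdot,w)+\frac12\|\cdot\|^2$, then $\partial_\alpha S_0=A\alpha+Bw$ and $\partial_wS_0=B\alpha+Aw$.*

*Proof.* First replace $\psi_0$ by $t^2/2$. The minimum is then a nonnegative quadratic form $V(\alpha,w)$. The substitution $\xi_j\mapsto-\xi_{n+1-j}$ shows that it is symmetric, so $V=\frac A2(\alpha^2+w^2)+B\alpha w$ with $B\le A$.

Taking $\xi=0$ gives $A=2V(1,0)\le1$. Taking $\xi\equiv2/3$ gives $A-B=V(1,-1)\le1/3$. At $(1,1)$, the $n+1$ arguments sum to $2$ and their reciprocal weights sum to at most $3$. Cauchy–Schwarz gives $A+B=V(1,1)\ge2/3$. Hence $B\ge1/6$.

If $|\alpha|,|w|\le1$, truncating each $\xi_j$ to $[-1,1]$ does not increase the quadratic objective. So all arguments at its unique minimizer lie in $[-2,2]$, where $\psi_0'(t)=t$. This point therefore also minimizes the original strongly convex objective. The derivative formulas follow from the envelope theorem for $V$. ∎

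**The two chains.** Fix a smooth nondecreasing $\Lambda$ that equals $0$ on $(-\infty,1/100]$ and $1$ on $[1/50,\infty)$. For $\varsigma=\pm1$ and $i\le T$, take variables $w_i^\varsigma\in\mathbb R$ and $u_i^\varsigma\in\mathbb R^n$. Set $\alpha_1^\varsigma=1$ and $\alpha_i^\varsigma=\Lambda(\varsigma w_{i-1}^\varsigma)$ for $i\ge2$. Define

$$H_\theta(w,u)=\sum_{\varsigma=\pm1}\sum_{i=1}^T\Big[S_\theta(\alpha_i^\varsigma,u_i^\varsigma,w_i^\varsigma)-\frac A2(\alpha_i^\varsigma)^2\Big].$$

Order the coordinates of each chain as $u_{1,1},\dots,u_{1,n},w_1,u_{2,1},\dots,w_T$. Let $z_k\in\mathbb R^2$ collect the $k$-th coordinates of the two chains, for $k\le M:=T(n+1)$. We call $k$ their *level*. We use three properties.

**(H1)** $H_\theta$ is Lipschitz with a constant depending only on $n,T$. Each $w$-partial is at most $C_1:=2+3\|\Lambda'\|_\infty$ in absolute value. Also $H_\theta\ge-T$ and $H_\theta(w,0)\le T+\frac12\|w\|^2$.

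**(H2)** $H_\theta+\frac{C_2}2\|w\|^2$ is convex, and $\nabla H_\theta$ is $C_2n^2$-Lipschitz.

**(H3)** $H_\theta=\sum_{k=1}^MF_k$, where $F_1$ depends on $z_1$, each later $F_k$ depends on $(z_{k-1},z_k)$, and $\|\nabla F_k\|\le C_3n^{3/2}$. For $\theta>0$ and $k\ge2$, $F_k$ vanishes near every point with $\|z_{k-1}\|_\infty,\|z_k\|_\infty\le\vartheta:=\theta/(3\sqrt n)$.

Properties (H1) and (H3) follow from $0\le\psi_\theta(t)\le t^2/2$, $|\psi_\theta'|\le2$, and the flat parts of $\psi_\theta$ and $\Lambda$. For (H2), each coordinate occurs in at most two $F_k$, and $0\le\psi_\theta''\le1$ almost everywhere. Negative curvature arises only from $\psi_\theta'\Lambda''$ and $-\frac A2(\Lambda^2)''$. These terms are bounded and act only on $w$.

**Lemma A.2.** *Let $e_0=1/(42(1+\|\Lambda'\|_\infty))$ and $3\le|\gamma|\le6$. Suppose that $u$ minimizes $H_0(w,\cdot)+\frac12\|\cdot\|^2$ and that $\|\gamma w-\nabla_wH_0(w,u)\|_\infty\le e_0$. Then $|w_T^\varsigma|\ge1/50$ for $\varsigma=\operatorname{sign}\gamma$.*

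*Proof.* Work in chain $\varsigma$, with $s_i=\varsigma w_i^\varsigma$ and $s_{T+1}=0$. If $\Lambda'(s_i)\neq0$, then $|s_i|\le1/50$. Otherwise the corresponding partial is at most $2$ in absolute value, so $3|s_i|\le2+e_0$. In both cases $|s_i|\le1$. Lemma A.1 now gives

$$|\gamma-A|\,s_i=B\alpha_i+B\Lambda'(s_i)s_{i+1}+e_i,\qquad|e_i|\le e_0,\quad2\le|\gamma-A|\le7.$$

If $s_i\le0$, then $\Lambda'(s_i)=0$, so $s_i\ge-e_0$. Thus $s_i\ge-e_0$ for every $i$. If $\alpha_i=1$, the right side is at least $\frac16-\frac1{42}=\frac17$. Then $s_i\ge1/49$, and hence $\alpha_{i+1}=1$. Induction from $\alpha_1=1$ finishes the proof. ∎

**Hiding the chains.** Replace each scalar coordinate by a block of $m$ coordinates. From now on, $w\in\mathbb R^{2Tm}$ and $u\in\mathbb R^{2Tnm}$. Let $J$ select one coordinate in each block, uniformly and independently, and let $P_J$ extract the selected coordinates. With $\pi(v)=v/\sqrt{1+\tau^2\|v\|^2}$, define

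$$H^J(w,u)=H_\theta(P_J\pi(w),P_J\pi(u)),\qquad g(w,u)=\frac{C_0}2\|w\|^2+\frac12\|u\|^2+H^J(w,u),$$

where $C_0=\max\{30,C_2+1\}$.

We have $\|\pi\|\le1/\tau$, $\|D\pi\|\le1$, $D\pi(0)=I$ and $\|D^2\pi\|=O(\tau)$. By (H1), the part of $\nabla^2H^J$ involving $D^2\pi$ has norm at most $1/2$ for small $\tau$. (Mollifying $H_\theta$ justifies the use of second derivatives.) Since $w$ and $u$ are compressed separately, (H2) shows that $g$ is $\frac12$-strongly convex and $C_4n^2$-smooth.

Put

$$W(x)=\min_{w,u}\Big\{\frac{C_0}2\|w-x\|^2+\frac12\|u\|^2+H^J(w,u)\Big\},$$

so that

$$\max_{w,u}\{C_0\langle x,w\rangle-g(w,u)\}=\frac{C_0}2\|x\|^2-W(x).\tag{A.1}$$

At the minimizer, $\nabla W(x)=C_0(x-w)=\nabla_wH^J(w,u)$ and $u=-\nabla_uH^J(w,u)$. By (H1),

$$-T\le W(x)\le T+\tfrac12\|x\|^2,\qquad\|\nabla W(x)\|\le G:=C_1\sqrt{2T}.\tag{A.2}$$

Since $H^J\ge-T$ and $W(0)\le T$, the minimizer for $x=0$ satisfies $\|(w,u)\|^2\le4T$.

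Call $x$ *terminal* if $\|x\|\le G$ and one of its two selected coordinates of level $M$ has absolute value at least $1/100$.

**Lemma A.3.** *There are $\theta,\tau>0$, depending only on $n,T$, such that the following hold for all $m$, all $J$ and all $\|x\|\le G$.*

*(i) $\|\nabla W(x)\|_\infty\le C_1+1$.*

*(ii) If $\|\gamma x-\nabla W(x)\|_\infty\le e_0/4$ for some $\gamma$ with $7/2\le|\gamma|\le5$, then $x$ is terminal.*

*Proof.* By its optimality conditions and (H1), the minimizer $(w,u)$ lies in a ball whose radius depends only on $n,T$. On that ball,

$$\nabla H^J(w,u)=P_J^\top\nabla H_0(P_Jw,P_Ju)+o(1)\qquad(\theta,\tau\to0),$$

uniformly in $m$ and $J$. This proves (i).

Let $\hat u$ minimize the $1$-strongly convex function $H_0(P_Jw,\cdot)+\frac12\|\cdot\|^2$. Its gradient at $P_Ju$ is $o(1)$, so $P_Ju=\hat u+o(1)$. Consequently, $P_J\nabla W(x)=\nabla_wH_0(P_Jw,\hat u)+o(1)$.

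Set $\gamma'=\gamma/(1-\gamma/C_0)$. Since $1-\gamma/C_0\in[5/6,7/6]$, we have $3\le|\gamma'|\le6$. From $x=w+\nabla W(x)/C_0$ we get

$$\gamma x-\nabla W(x)=(1-\gamma/C_0)\big(\gamma'w-\nabla W(x)\big).$$

So Lemma A.2 applies to $(P_Jw,\hat u)$ for small $\theta,\tau$. It gives $|w_j|\ge1/50$ at a selected coordinate $j$ of level $M$. Finally, $|w_j|\le\frac76|x_j|+e_0/(4C_0)$, which yields $|x_j|\ge1/100$. ∎

**The oracle.** At a query, let $z=(P_J\pi(w),P_J\pi(u))$. Let $k(z)$ be the largest $k$ with $\|z_k\|_\infty>\vartheta$, or $0$ if there is none. Write $F_k^J$ for $F_k$ as a function of $(w,u)$, with $F_{M+1}^J=0$. By (H3), $\nabla H^J=\sum_{k\le k(z)+1}\nabla F_k^J$. The oracle returns

$$\sum_{k\le k(z)}\nabla F_k^J+\frac\chi\delta\nabla F^J_{k(z)+1},\qquad\chi\sim\mathrm{Bernoulli}(\delta).\tag{A.3}$$

This estimate is unbiased, and it is exact when $\delta=1$. Its $p$-th central moment is at most $2\delta^{1-p}(C_3n^{3/2})^p$.

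**Lemma A.4.** *Let $N\le M/(10\delta)$ and let $m$ be large. An algorithm whose only information about $J$ comes from $N$ calls to (A.3) outputs a terminal point with probability at most $1/5$.*

*Proof.* Let $K_t=\chi_1+\dots+\chi_t$. Consider an auxiliary run in which call $t$ computes $k(z)$ using only the levels $k\le K_{t-1}$. Condition on the algorithm's seed and on all the coins. By induction, query $t$ of this run depends only on the selected indices of levels at most $K_{t-1}$. Its output depends only on those of levels at most $K_N$.

Each of $\pi(w)$ and $\pi(u)$ has at most $(\tau\vartheta)^{-2}$ coordinates exceeding $\vartheta$ in absolute value. Hence the probability that some query $t$ has $\|z_k\|_\infty>\vartheta$ at a level $k>K_{t-1}$ is at most $2NM/(m\tau^2\vartheta^2)$. Outside this event, the auxiliary and true runs coincide.

Markov's inequality gives $\mathbb P(K_N\ge M)\le1/10$. If $K_N<M$, the auxiliary output is independent of the indices of level $M$, so it is terminal with probability at most $2\cdot10^4G^2/m$. Taking $m$ large proves the claim. ∎

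#### A.1.1 Deriving the complexity

Put $\rho'=\rho+L/4$ in case (a) and $\rho'=c_0\kappa L$ in case (b). In both cases $\rho'\asymp\bar\rho$. Choose

$$U=\frac{64(C_0-4)\epsilon^2}{e_0^2\rho'},\qquad b_x=\sqrt{\frac{(C_0-4)U}{\rho'}},\qquad b_y=\sqrt{\frac U{2\mu}},\qquad T=\Big\lfloor\frac\Delta{2U}\Big\rfloor.$$

Then $\epsilon b_x/U=e_0/8$. For small $c_1$, we have $T\ge1$ and $T\asymp\bar\rho\Delta/\epsilon^2$. Take any $n\le\sqrt{\kappa/(4C_4)}$. We write $X,Y$ for the variables of (1.1).

**Case (a).** The function $\varphi(t)+\rho t^2/2$ is convex but not strongly convex. Its right derivative is monotone, so it is differentiable almost everywhere, and the essential infimum of this second derivative is $0$. Put $\beta=e_0/(32C_0C_1)$, and choose $t_0$ at which the second derivative exists and is below $\beta L$. Then

$$\varphi(t_0+t)=\varphi(t_0)+\varphi'(t_0)t-\tfrac\rho2t^2+\omega(t),$$

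where $\omega\ge0$ is convex and $\omega(0)=0$. For some $t_1>0$, every $s\in\partial\omega(t)$ with $|t|\le t_1$ satisfies $|s|\le\beta L|t|$. The condition $\epsilon\le\epsilon_0$ is defined to mean $C_1b_x\le t_1$. For the concave quadratic, $\omega=0$ and $t_1=\infty$.

Write $X=t_0\mathbf 1+b_xx$ and $Y=b_y(w,u)$. Start at $x=0$, $Y=0$, and set

$$f(X,Y)=U\big[C_0\langle x,w\rangle-g(w,u)\big]-\frac L8\|X-t_0\mathbf 1\|^2-\varphi'(t_0)\langle\mathbf 1,X\rangle.$$

This function is $\mu$-strongly concave in $Y$. Its primal, dual and bilinear parts have smoothness constants at most

$$L/4,\qquad2\mu C_4n^2\le L/2,\qquad C_0\sqrt{2\mu\rho'/(C_0-4)}.$$

The last is at most $L/4$ for small $c_0$ and large $\kappa_0$. So $f$ is $L$-smooth. By (A.1),

$$\Psi(X)=\text{const}+U\big[2\|x\|^2-W(x)\big]+\sum_j\omega(b_xx_j).$$

By (A.2), the initial gap is at most $2UT\le\Delta$. The initial dual error is at most $4\mu b_y^2T\le\Delta$. Thus Assumption 1(c) holds.

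If $X$ is $\epsilon$-stationary, then $\|4x+s-\nabla W(x)\|\le e_0/8$ for some $s$ with $s_j\in(b_x/U)\partial\omega(b_xx_j)$. Since $s_jx_j\ge0$, we have $|4x_j|\le|4x_j+s_j|$. This gives $\|x\|\le G$ by (A.2), and then $\|x\|_\infty\le C_1$ by Lemma A.3(i). Therefore

$$|s_j|\le\beta Lb_x^2C_1/U\le4\beta C_0C_1=e_0/8.$$

Lemma A.3(ii) with $\gamma=4$ shows that $x$ is terminal.

**Case (b).** Add scalar coordinates $x_0,w_0$. Write $X=b_x(x_0,x)$ and $Y=b_y(w_0,w,u)$, and put $D=1/b_x$. The constraint becomes $x_0^2+\|x\|^2=D^2$. For small $c_1$, the condition $\Delta\le c_1\kappa L$ gives $D\ge2G$. Start at $x_0=w_0=D$, with all other coordinates zero, and set

$$f(X,Y)=U\Big[C_0\langle x,w\rangle-g(w,u)+C_0x_0w_0-\frac{C_0}2w_0^2-4Dx_0\Big].$$

Taking $C_4\ge C_0$, smoothness and strong concavity follow as in case (a). By (A.1),

$$\Phi(X)=U\Big[\frac{C_0}2(x_0^2+\|x\|^2)-W(x)-4Dx_0\Big].$$

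On the sphere, the first term is constant and $4D(D-x_0)\ge2\|x\|^2$. So Assumption 1(c) also follows as before.

The normal space of the sphere at $X$ is spanned by $X$. If $X$ is $\epsilon$-stationary, there is therefore a $\gamma\in\mathbb R$ with

$$|\gamma x_0-4D|\le e_0/8,\qquad\|\gamma x-\nabla W(x)\|\le e_0/8.$$

The first inequality gives $|\gamma|\ge7/2$. The second then gives $\|x\|\le G\le D/2$. Hence $|x_0|\ge\sqrt3D/2$, and the first inequality gives $|\gamma|\le5$. By Lemma A.3(ii), $x$ is terminal.

**Counting calls.** In both cases, only the term $\nabla H^J$ of $\nabla f$ depends on $J$. It appears with the factor $U/b_y=\sqrt{2\mu U}\asymp\epsilon\sqrt{\mu/\bar\rho}$. We estimate it by (A.3) and return the other terms exactly. By Lemma A.4 and averaging over $J$, every algorithm with at most $M/(10\delta)$ calls succeeds with probability at most $1/5$ for some fixed $J$. We make two choices of $(n,\delta)$.

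- Take $n=\lfloor\sqrt{\kappa/(4C_4)}\rfloor$ and $\delta=1$. The oracle is exact, and $\#\mathrm{Grad}(\epsilon)\gtrsim T\sqrt\kappa$.
- Take $n=1$ and $\delta=\min\{1,(2C_3\sqrt{2\mu U}/\sigma)^q\}$. The $p$-th noise moment is at most $\sigma^p$, and $\#\mathrm{Grad}(\epsilon)\gtrsim T(\sqrt{\bar\rho/\mu}\,\sigma/\epsilon)^q$.

The larger bound is at least half their sum. ∎

### A.2 Proof of Theorem 3.2

Let $\chi$ be a fixed smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For a uniformly random unit vector $v$, set

$$f(x,y)=\langle x,y\rangle-\chi(\|y\|)\big(\langle v,y\rangle-\tfrac14\big)_+^2.$$

The stated smoothness, concavity and Lipschitz properties are immediate. Also $\Phi\ge0=\Phi(0)$, so the initial gap is at most $1$. The function $\Phi$ is convex, and $\partial\Phi(x)$ is the set of maximizers. We locate the approximate stationary points.

Suppose that $x\notin\{tv:t\ge0\}$. An interior maximizer would satisfy $x=2(\langle v,y\rangle-\frac14)_+v$, which is impossible. The maximizers thus form a convex subset of the sphere of radius $2$, that is, a single point. Hence $\Phi$ is differentiable at $x$ with $\|\nabla\Phi(x)\|=2$. Since $r$ is $1$-Lipschitz, every element of $\partial\Psi(x)$ has norm at least $1$.

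Suppose that $x=tv$ with $0\le t<1$. The largest value of $\langle v,y\rangle$ over the maximizers is $\frac14+\frac t2$. The directional derivative is therefore $\Psi'(x;v)=\frac14+\frac t2-1<-\frac14$. Every element of $\partial\Psi(x)$ has norm above $1/4$.

So a successful output $\hat x$ lies within $1/4$ of some $tv$ with $t\ge1$. In particular, $\langle v,\hat x\rangle\ge\frac35\|\hat x\|>0$.

Now run the algorithm on $\langle x,y\rangle$. This run is independent of $v$. It agrees with the true run unless some query has $\|y\|\le3$ and $\langle v,y\rangle\ge1/4$. By Lemma C.2 with $t=1/12$, each query does so with probability at most $e^{-d/288}$. The same bound applies to the success of this run's output. A union bound finishes the proof. ∎

## B Missing proofs in Section 4

In the error estimates below, hidden constants are absolute and independent of $c$.

### B.1 Proof of Lemma 4.1

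Put $\alpha=\epsilon/4$ and $e_t=m_t-\nabla\Phi(x_t)$. Compare $x_{t+1}$ with $x_t$ in (4.1), and use $\ell\le\alpha/\eta$. This gives

$$\Psi(x_{t+1})\le\Psi(x_t)+\eta\|e_t\|-\frac\alpha{2\eta}\|x_{t+1}-x_t\|^2.$$

After summing, a uniform $t$ satisfies

$$\mathbb P(\|x_{t+1}-x_t\|=\eta)\le\frac{2\Delta}{T\alpha\eta}+\frac{2\,\mathbb E\|e_t\|}\alpha\le\frac15.$$

Also $\mathbb P(\|e_t\|>\alpha)\le1/20$. Outside these two events the step is interior, so Fermat's rule gives $-m_t-\frac{2\alpha}\eta(x_{t+1}-x_t)\in\partial r(x_{t+1})$. The residual at $x_{t+1}$ is then at most $\|e_t\|+\ell\eta+2\alpha\le\epsilon$. ∎

### B.2 Proof of Lemma 4.2

For $u=(w,y)$ and $x\in\operatorname{dom}R$, define

$$Q_x(u)=L\|x-w\|^2-K(x,y),\qquad P(u)=\sup_xQ_x(u).$$

The function $Q_x(u)$ is convex in $u$. It is concave in $x$ because $M-L\ge2L$. With $u^*=(x^*,y^*)$, the saddle inequalities give

$$Q_x(u^*)\le-K^*,\qquad P(u)\ge Q_{x^*}(u)\ge-K^*+\tfrac\mu2\|y-y^*\|^2.\tag{B.1}$$

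**One step.** Let $\zeta_s=(\zeta_s^x,\zeta_s^y)$ collect the errors of the two batch estimates. Define the convex model

$$\mathcal M(w,y)=-f(x_s,\tilde y)-R(x_s)-\langle g_y,y-\tilde y\rangle+h(y)+L\|x_s-w\|^2.$$

Write $x=x_s+d$. The definition of $x_s$ gives $-R(x)\le-R(x_s)+\langle g_x,d\rangle-\frac M2\|d\|^2$. Combining this with smoothness of $f$ at $(x_s,\tilde y)$ and $M\ge19L$,

$$Q_x(u_s)\le\mathcal M(u_s)+\langle\zeta_s^y,y_s-\tilde y\rangle+\tfrac L2\|y_s-\tilde y\|^2+\langle n_s,d\rangle-8L\|d\|^2,$$

where $n_s=g_x-\nabla_xf(x_s,\tilde y)+2L(x_s-w_s)$.

Since $w_s$ is the midpoint of $\tilde w$ and $x_s$, we have $\|n_s\|\le\|\zeta_s^x\|+4L\|w_s-\tilde w\|$. So the last two terms are at most $\|\zeta_s^x\|^2/(16L)+L\|w_s-\tilde w\|^2$. Young's inequality for the $\zeta_s^y$ term now yields

$$P(u_s)\le\mathcal M(u_s)+L\|u_s-\tilde u\|^2+\|\zeta_s\|^2/(2L).$$

The point $u_s$ minimizes the $2L$-strongly convex function $\mathcal M+L\|\cdot-\tilde u\|^2$. Concavity of $f(x_s,\cdot)$ gives $\mathcal M(u)\le Q_{x_s}(u)+\langle\zeta_s^y,\tilde y-y\rangle$. Hence, for every $u=(w,y)$,

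$$P(u_s)\le Q_{x_s}(u)+L\|u-\tilde u\|^2-L\|u-u_s\|^2+\langle\zeta_s^y,\tilde y-y\rangle+\frac{\|\zeta_s\|^2}{2L}.$$

**Summation.** Fix any $u^\circ=(w^\circ,y^\circ)$ and take $u=(1-a_s^{-1})u_{s-1}+a_s^{-1}u^\circ$. Then $a_s(u-\tilde u)=u^\circ-v_{s-1}$ and $a_s(u-u_s)=u^\circ-v_s$. Multiply by $a_s^2$, use convexity and $Q_{x_s}\le P$, and sum. For all $t\le k$ and all $u^\circ$, we obtain the pathwise bound

$$a_t^2P(u_t)+L\|u^\circ-v_t\|^2\le\sum_{s\le t}a_sQ_{x_s}(u^\circ)+L\|u^\circ-u_0\|^2+S_t+\langle Z_t,y^*-y^\circ\rangle+\frac V{2L}.\tag{B.2}$$

Here $v^y$ denotes the dual part of $v$, and

$$S_t=\sum_{s\le t}a_s\langle\zeta_s^y,v_{s-1}^y-y^*\rangle,\qquad Z_t=\sum_{s\le t}a_s\zeta_s^y,\qquad V=\sum_{s\le k}a_s^2\|\zeta_s\|^2.$$

**Moments.** Let $D=\|u_0-u^*\|$. Taking $u^\circ=u^*$ in (B.2) and using (B.1),

$$L\|v_t-u^*\|^2\le LD^2+|S_t|+V/(2L).\tag{B.3}$$

Put $\Sigma=2\sigma k^{1+1/p}b^{-1/q}$ and $\bar D=\max_{t\le k}(\mathbb E\|v_t-u^*\|^p)^{1/p}$. Induction on (B.3) shows that $\bar D$ is finite. Since $s/2\le a_s\le s$, Lemma C.1 and subadditivity of $t^{p/2}$ give

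$$\mathbb E|S_t|^p\le2\Sigma^p\bar D^p,\qquad\mathbb E\|Z_t\|^p\le2\Sigma^p,\qquad\mathbb EV^{p/2}\le2\Sigma^p.$$

Raising (B.3) to the power $p/2$ gives $\bar D^p\le D^p+\sqrt2(\Sigma\bar D/L)^{p/2}+2(\Sigma/L)^p$. Therefore $\bar D\lesssim D+\Sigma/L$.

**The gap.** Take $t=k$ and $u^\circ=(\bar x,y^\star(\bar x))$ in (B.2). Since $\sum_sa_s=a_k^2$, concavity in $x$ gives

$$\sum_sa_sQ_{x_s}(u^\circ)\le a_k^2Q_{\bar x}(u^\circ)=-a_k^2\big(\Phi(\bar x)+R(\bar x)\big).$$

Let $\Gamma=P(u_k)+\Phi(\bar x)+R(\bar x)$. By (4.2) and (B.1), $2\Gamma\ge\mathcal G(\bar x,\bar y)^2$ and $2\Gamma\ge\mu\|u^\circ-u^*\|^2$. Young's inequality turns (B.2) into

$$(a_k^2-5\kappa)\Gamma\le2LD^2+|S_k|+\frac{\|Z_k\|^2+V}{2L}.$$

For $k^2\ge40\kappa$, the coefficient on the left is at least $k^2/8$. Take square roots and expectations, and use $\sqrt\mu D\le\mathcal E(x_0,y_0)$:

$$\mathbb E\,\mathcal G(\bar x,\bar y)\lesssim\frac{\sqrt LD+\Sigma/\sqrt L}k\lesssim\frac{\sqrt\kappa}k\,\mathcal E(x_0,y_0)+\frac{k\sigma}{\sqrt L\,(kb)^{1/q}}.$$

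The lemma follows with $k=\lceil C\sqrt\kappa\rceil$ and $b=1+\lceil k^{-1}(C'\sigma/(\sqrt\mu\nu))^q\rceil$, for large absolute constants $C,C'$. ∎

### B.3 Proof of Theorem 4.3

For small $c$, both methods satisfy the conditions on $\eta$ and $T$ in Lemma 4.1. It remains to show that $e_t=m_t-\nabla\Phi(x_t)$ satisfies $\frac1T\sum_t\mathbb E\|e_t\|\lesssim c\epsilon$.

**(a)** Let $d_t=L\,\mathbb E\|\bar y_t-y^\star(x_t)\|$. The maximizer moves by at most $\kappa\eta$ per step. Lemma 4.2, applied conditionally on the past, gives

$$d_1\le\tfrac14\sqrt{\kappa L\Delta}+c\epsilon,\qquad d_t\le\tfrac14(d_{t-1}+\kappa L\eta)+c\epsilon.$$

We have $\sqrt{\kappa L\Delta}\le c\epsilon\sqrt T$ and $\kappa L\eta\le c\epsilon$, so the average of $d_t$ is $\lesssim c\epsilon$. By Lemma C.1, $\mathbb E\|e_t\|\le d_t+2c\epsilon$. Each of the $T\asymp\kappa L\Delta/\epsilon^2$ steps costs $\lesssim\sqrt\kappa+(\kappa\sigma/\epsilon)^q$ calls.

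**(b)** Let $d_t=L(\mathbb E\|y_t-y^\star(x_t)\|^p)^{1/p}$. Since $\gamma/\mu\le1/L$, the exact ascent step contracts by the factor $1-\gamma$. Nonexpansiveness of the proximal map and Lemma C.1 give

$$L^p\,\mathbb E\|y_{t+1}-y^\star(x_t)\|^p\le(1-\gamma)^pd_t^p+2(\gamma\kappa\sigma)^p.$$

Use $\|y^\star(x_{t+1})-y^\star(x_t)\|\le\kappa\eta$ and $(a+b)^p\le(1-\gamma)^{1-p}a^p+\gamma^{1-p}b^p$. Then

$$d_{t+1}^p\le(1-\gamma)d_t^p+4(\gamma\kappa\sigma)^p+\gamma(\kappa L\eta/\gamma)^p\le(1-\gamma)d_t^p+5\gamma(c\epsilon)^p.$$

We have $d_1\le\sqrt{\kappa L\Delta}\le c\epsilon\sqrt{\gamma T}$ and $\gamma T\ge1$. Hence the average of $d_t^p$ is at most $6(c\epsilon)^p$.

Let $\zeta_t$ be the noise in $g_x$ at step $t$. For $t\ge2$,

$$e_t=(1-\gamma)\big[e_{t-1}+\nabla\Phi(x_{t-1})-\nabla\Phi(x_t)\big]+\gamma\big[\nabla_xf(x_t,y_t)-\nabla\Phi(x_t)\big]+\gamma\zeta_t.$$

Unroll this recursion and apply Lemma C.1 to the noise terms:

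$$\frac1T\sum_t\mathbb E\|e_t\|\le\frac{\sigma+d_1}{\gamma T}+\frac{\ell\eta}\gamma+\frac1T\sum_td_t+2\sigma\gamma^{1/q}\lesssim c\epsilon.$$

The bound on the first term uses $\sigma\epsilon\le\kappa L\Delta$. The method makes $T$ calls, which is the stated count. ∎

### B.4 Proof of Theorem 4.4

The function $R_z$ is $M$-strongly convex with $M=\lambda-\rho\ge19L$, and $M-L\ge\lambda/4$. Denote its saddle point by $(x_z^*,y_z^*)$ and its saddle value by $K_z^*$. Put $G_z=\lambda(z-x_z^*)$.

**Tracking.** Strong monotonicity of the saddle optimality conditions gives

$$(M-L)\|x_z^*-x_{z'}^*\|^2+\mu\|y_z^*-y_{z'}^*\|^2\le\lambda\langle z-z',x_z^*-x_{z'}^*\rangle.$$

So one outer step moves the saddle point by at most $2\sqrt\lambda\,\eta=2\nu$ in the norm defining $\mathcal E$. By (4.2) and Assumption 1(c), the initial value of $\mathcal E$ is at most $3\sqrt\Delta$.

Let $d_t$ be the expected value of $\mathcal E(\bar x_t,\bar y_t)$ for the center $z_t$. Lemma 4.2 gives $d_1\le\sqrt\Delta+\nu$ and $d_t\le\frac14(d_{t-1}+2\nu)+\nu$. Since $\sqrt\Delta\le\nu\sqrt T$, the average of $d_t$ is $\lesssim\nu$.

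**Descent.** We have $K_z^*=\min_x\{\Psi(x)+\frac\lambda2\|x-z\|^2\}$. Using $x_z^*$ as a candidate at $z'$,

$$K_{z'}^*\le K_z^*+\langle G_z,z'-z\rangle+\tfrac\lambda2\|z'-z\|^2.$$

The outer step normalizes $\lambda(z_t-\bar x_t)$, which differs from $G_{z_t}$ by at most $2\sqrt\lambda\,\mathcal E(\bar x_t,\bar y_t)$. Hence

$$\mathbb EK_{z_{t+1}}^*\le\mathbb EK_{z_t}^*-\eta\,\mathbb E\|G_{z_t}\|+4\eta\sqrt\lambda\,d_t+\tfrac12\lambda\eta^2.$$

Sum over $t$ and use $\inf\Psi\le K_z^*\le\Psi(z)$. The randomly chosen center satisfies

$$\mathbb E\|G_z\|\lesssim\frac\Delta{\eta T}+\sqrt\lambda\,\nu+\lambda\eta\lesssim c\epsilon.$$

Step 1 costs $\lesssim\mathsf N(\rho)$ calls.

**Refinement.** Step 2 starts with $\mathbb E\mathcal E\lesssim\nu$. By induction, its $j$-th run ends with $\mathbb E\mathcal G\lesssim2^{-j}\nu$. Thus $\mathcal G=\mathcal G(\bar x,\bar y)$ satisfies $\sqrt\ell\,\mathbb E\mathcal G\lesssim c\epsilon$. The stochastic costs form a geometric sum, so Steps 2 and 3 cost $\lesssim\sqrt\kappa\log(2\kappa L/\bar\rho)+(\kappa\sigma/\epsilon)^q$ calls.

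By (4.2), $\|\bar y-y^\star(\bar x)\|\le2\mathcal G/\sqrt\mu$. Hence $e=m-\nabla\Phi(\bar x)$ satisfies $\mathbb E\|e\|\lesssim c\epsilon$. Let $s=\|\hat x-\bar x\|$. Comparing $\hat x$ with $\bar x$ in Step 3,

$$K_z^*\le\Phi(\hat x)+R_z(\hat x)\le K_z^*+\tfrac12\mathcal G^2+\|e\|s-\tfrac\ell2s^2.$$

It follows that $\ell s\le\sqrt\ell\,\mathcal G+2\|e\|$. The optimality condition for $\hat x$ gives

$$\operatorname{dist}(0,\partial\Psi(\hat x))\le\|e\|+3\ell s+\lambda\big(s+\|\bar x-x_z^*\|\big)+\|G_z\|.$$

We have $\lambda\le10\ell$ and $\lambda\|\bar x-x_z^*\|\le2\sqrt\lambda\,\mathcal G$. So the right side has expectation $\lesssim c\epsilon$, which is at most $\epsilon/3$ for small $c$. ∎

### B.5 Proof of Corollary 4.5

For the lower bound, apply Theorem 3.1(a) to $\varphi(t)=-\rho_0t^2/2$ with $\rho_0=\min\{\rho,c_0\kappa L\}$. This regularizer is $\rho$-weakly convex, and $\mathsf N(\rho_0)\asymp\mathsf N(\rho)$. The accuracy condition holds when $C$ is large.

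For the upper bound, use Theorem 4.3(a) if $L+\rho\ge\kappa L$. Otherwise use Theorem 4.4 and Markov's inequality. Its two extra terms are

$$\lesssim(\kappa L/\bar\rho)^{q/2}\Big[\sqrt\kappa+\big(\sqrt{\bar\rho/\mu}\,\sigma/\epsilon\big)^q\Big]\lesssim\mathsf N(\rho).\qquad∎$$

## C Supplementary Lemmas

**Lemma C.1** (von Bahr–Esseen inequality; see [1, Appendix C]). *Let $p\in(1,2]$. For a fixed vector $a$ and a centered random vector $X$,*

$$\mathbb E\|a+X\|^p\le\|a\|^p+2\,\mathbb E\|X\|^p.$$

*Consequently, martingale differences satisfy $\mathbb E\|\sum_iX_i\|^p\le2\sum_i\mathbb E\|X_i\|^p$. In particular, the error of an average of $b$ oracle calls has $p$-th moment at most $(2\sigma b^{-1/q})^p$.*

**Lemma C.2** ([19, Lemma 2.2]). *If $v$ is uniform on the unit sphere of $\mathbb R^d$, $e$ is a unit vector and $0\le t<1$, then $\mathbb P(\langle v,e\rangle\ge t)\le e^{-dt^2/2}$.*
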